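# Optimal Exponents for Sampling Multiplicative Attribute Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the time that any algorithm needs to sample a Multiplicative Attribute Graph Model (MAGM) from given attributes. Assuming the Orthogonal Vectors Conjecture, we find the optimal exponent for every nonsingular $2\times2$ initiator with a row or column of ones. For graphs with $n$ nodes and $O(n)$ edges it ranges between 1 and 2, and it has three regimes. Plain rejection sampling attains it in the first, and a new quilting algorithm attains it in the other two. We also classify all $2\times2$ initiators that require quadratic time. Finally, we show that near-linear sampling with $(1+\varepsilon)\log_2 n$ independent random attributes would beat Dubiner's exponent for the light bulb problem. With $\log_2 n$ attributes, near-linear time is always possible.

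## 1 Introduction

This paper studies the cost of drawing a graph from a statistical model. Goodness-of-fit and motif tests draw many graphs, so one would like the cost of a draw to be close to its size.

The Kronecker Product Graph Model (KPGM) of Leskovec et al. (2010) has such a sampler. The MAGM of Kim and Leskovec (2010) generalizes it by giving each of $n$ nodes its own vector of $d$ binary attributes. Yun and Vishwanathan (2012a) quilt KPGM samples into a MAGM sample in $O((\log_2 n)^3|E|)$ time, provided that the attributes are fair coins and $d=\log_2 n$. They leave larger $d$ open. Their later sampler (2012b) depends on the size of the underlying KPGM graph, which can be exponential in $d$.

It is easy to see that some MAGMs are hard. With the initiator $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ the edges are the orthogonal pairs, and finding one is believed to take quadratic time (Williams, 2005). Similar hardness is known for kernel sums and kernel graphs (Backurs et al., 2017; Charikar and Siminelakis, 2019; Alman et al., 2020). There are also dichotomies for coordinatewise Boolean relations (Bringmann et al., 2019; Majdoddin, 2026). These results do not give the cost of sampling when the initiator has fractional entries, because a sampler may then skip most pairs.

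We determine that cost for the initiators
$$\Theta_{a,b}=\begin{pmatrix}1&1\\a&b\end{pmatrix},\qquad a\ne b .$$
Let $r=\log b/\log a$. On inputs with at most $n^\beta$ expected edges, $1\le\beta<2$, the optimal exponent is
$$2-(2-\beta)\,\sigma(r),\qquad \sigma(r)=\begin{cases}r,&0\le r\le1,\\ r/(2r-1),&1\le r\le2,\\ 2/(r+1),&2\le r\le\infty.\end{cases}\tag{1}$$
For example, let $\beta=1$. The exponent is $3/2$ for $(a,b)=(\frac14,\frac12)$ and $4/3$ for $(a,b)=(\frac12,\frac14)$. The upper bound is unconditional, and the lower bound assumes the Orthogonal Vectors Conjecture. We prove three further statements.

- The lower bound persists, with arbitrarily small loss, on open sets of initiators whose entries all lie in $(0,1)$.
- Up to symmetry, the cases $r\in\{0,\infty\}$ are the only $2\times2$ initiators with exponent 2.
- Even for independent random attributes, extending near-linear sampling to $d=(1+\varepsilon)\log_2n$ would beat the light bulb algorithm of Dubiner (2010).

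### 1.1 Notation and Preliminaries

We write $\log$ for $\log_2$ and identify a bit vector with the set of its ones. The notation $O^*$ hides factors polynomial in $d$ and $\log n$. Algorithms run on a randomized word RAM, and model parameters are rational. We set $r=0$ if $a=0$ or $b=1$, and $r=\infty$ if $b=0$ or $a=1$.

The following conjecture is implied by the randomized Strong Exponential Time Hypothesis (Williams, 2005).

**Orthogonal Vectors Conjecture (OVC).** *For every $\varepsilon>0$ there is a $c$ such that no bounded-error algorithm decides in $O(N^{2-\varepsilon})$ time whether two lists of $N$ subsets of $\{1,\dots,c\log N\}$ contain a disjoint pair, one set from each list.*

## 2 Multiplicative Attribute Graph Model

An *attribute table* assigns a vector $f(i)\in\{0,1\}^d$ to each node $i$. Given initiators $\Theta^{(1)},\dots,\Theta^{(d)}\in[0,1]^{2\times2}$, each directed edge $(i,j)$ is present independently with probability
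$$Q_{ij}=\prod_{k=1}^d\theta^{(k)}_{f_k(i)\,f_k(j)} .$$
Let $m=\sum_{i\ne j}Q_{ij}$ and $\bar m=m+n$, so that $\sum_{i,j}Q_{ij}\le\bar m$.

The table may be fitted to data, or its entries may be drawn independently with $\mathbb P(f_k(i)=1)=\mu^{(k)}$. As in the quilting algorithm, the table is an input to the sampler. It is arbitrary until Section 5.

### 2.1 Sampling

A *sampler* is an algorithm whose output, on every table, is within total variation distance $1/10$ of this distribution. It is *exact* if the distance is 0.

**Definition 1.** Use the same $\Theta$ for all attributes, and let $1\le\beta<2$. The *sampling exponent* $\gamma(\Theta,\beta)$ is the infimum of those $\gamma$ for which some sampler takes expected time $O^*(n^\gamma)$ on all tables with $m\le n^\beta$.

A *patch* is a set $X\times Y$ of pairs together with a number $q\le1$ that bounds $Q_{ij}$ on it. To sample a patch, select each pair with probability $q$ by geometric skipping (Batagelj and Brandes, 2005), and keep it with probability $Q_{ij}/q$. This is exact and takes expected time $O^*(1+q|X||Y|)$.

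The next two propositions use standard methods, and serve as baselines.

**Proposition 2 (Rejection Sampling).** *Let $0\le s\le1$. Suppose that in every row of every $\Theta^{(k)}$, the larger entry is at most the $s$-th power of the smaller. Then there is an exact sampler with expected time $O^*(n^{2-2s}\bar m^s)$.*

*Proof.* Make row $i$ of $Q$ a patch, with $q_i=\prod_k\max_y\theta^{(k)}_{f_k(i)\,y}$. Then $q_i\le Q_{ij}^s$ for all $j$. By concavity, $n\sum_iq_i\le\sum_{i,j}Q_{ij}^s\le n^{2-2s}\bar m^s$. ∎

For $\Theta_{a,b}$ we may take $s=\min\{r,1/r\}$. This gives the upper bound in (1) when $r\le1$ or $r=\infty$.

**Proposition 3 (Few Attributes).** *For all initiators there is a sampler with expected time $O^*(2^d+\bar m)$.*

*Proof.* See Appendix A. ∎

## 3 Pivot Quilting Algorithm

Now let $0<b<a<1$, so that $1<r<\infty$. For a source $i$ of weight $w=|f(i)|$,
$$Q_{ij}=a^{\,w+(r-1)|f(i)\cap f(j)|}.$$
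Every source is also a target. If the graph is sparse and has many sources of weight $w$, those sources must therefore overlap one another. We measure this overlap against a few random *pivots*, and convert it into a bound on $Q$ through
$$|f(i)\cap f(j)|\ \ge\ |f(p)\cap f(i)|+|f(p)\cap f(j)|-|f(p)|.\tag{2}$$
Pruning by pivots and a triangle inequality is an old idea in metric search (Burkhard and Keller, 1973).

> **Algorithm 1: Pivot Quilting**
>
> For each $w$ such that $X=\{i:|f(i)|=w\}$ is nonempty:
>
> 1. Draw $2\lceil50\ln n\rceil+1$ pivots independently and uniformly from $X$.
> 2. For every node $j$, let $h(j)$ be the median of $|f(p)\cap f(j)|$ over the pivots $p$.
> 3. Let $Y_l=\{j:h(j)=l\}$ and $X_k=X\cap Y_k$.
> 4. For $0\le k,l\le w$, put $e=\max\{0,k+l-w\}$ and sample the patch $X_k\times Y_l$ with $q=a^{w-e}b^e$.
>
> Return all the sampled edges.

**Theorem 4 (Correctness).** *Algorithm 1 is an exact sampler for $\Theta_{a,b}$.*

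*Proof.* See Appendix A. ∎

### 3.1 Time Complexity

Fix $w$ and $j$. Let $h_0$ be the least integer such that at least a third of $X$ overlaps $f(j)$ in at most $h_0$ positions. If $h(j)<h_0$, then most pivots fell in a set containing less than a third of $X$. By Hoeffding's inequality this has probability at most $n^{-5}$. Hence, except with probability $n^{-3}$,
$$\sum_{i\in X}Q_{ij}\ \ge\ \tfrac13|X|\,a^{\,w+(r-1)h(j)}\quad\text{for all }w\text{ and }j.\tag{3}$$
The exceptional event adds $O^*(1)$ to the expected time.

Consider one patch, and put $x=|X_k|/n$, $y=|Y_l|/n$ and $\Delta=3\bar m/n^2$. Summing (3) over $j\in X_k$, and separately over $j\in Y_l$, gives
$$x^2a^{\,w+(r-1)k}\le\Delta,\qquad xy\,a^{\,w+(r-1)l}\le\Delta.\tag{4}$$
Let $\lambda=\min\{\frac12,1-\frac1r\}$ and $\sigma=\sigma(r)$. In both ranges of $r>1$,
$$\sigma(1+\lambda)\le1,\qquad \sigma\,[1+(r-1)(1-\lambda)]=1 .$$
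Raise the inequalities in (4) to the powers $\lambda\sigma$ and $(1-\lambda)\sigma$, and multiply them:
$$\Delta^\sigma\ \ge\ x^{\sigma(1+\lambda)}\,y^{\sigma(1-\lambda)}\,a^{\,\sigma[w+(r-1)(\lambda k+(1-\lambda)l)]}.$$
The exponents of $x$ and $y$ are at most 1. Since $\lambda\le\frac12$, we have $\lambda k+(1-\lambda)l\le(1-\lambda)(w+e)$, so the exponent of $a$ is at most $w+(r-1)e$. As $x,y,a\le1$, it follows that $xyq\le\Delta^\sigma$. There are at most $(d+1)^3$ patches, which proves the following.

**Theorem 5.** *Algorithm 1 takes expected time $O^*(n^{2-2\sigma(r)}\bar m^{\sigma(r)})$.*

Since $\sigma(r)>1/r$ for $1<r<\infty$, this improves Proposition 2 by a polynomial factor whenever $\beta<2$.

## 4 Lower Bound

**Theorem 6 (Optimality).** *Assume OVC. Let $a\ne b$, $1\le\beta<2$ and $\gamma<2-(2-\beta)\sigma(r)$. There are a constant $C$ and a neighbourhood $U$ of $\Theta_{a,b}$ in $[0,1]^{2\times2}$ with the following property. No sampler for any $\Theta\in U$ takes expected time $O(n^\gamma)$ on all tables with $d\le C\log n$, $m\le n^\beta$ and pairwise distinct rows. In particular,*
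$$\gamma(\Theta_{a,b},\beta)=2-(2-\beta)\sigma(r).$$

*Proof.* See Appendix A. ∎

The proof starts from the distributed PCPs of Abboud et al. (2017) and Rubinstein (2018). They encode one list as sparse vectors and the other as dense vectors, so that disjoint pairs have much larger edge probability than the rest. That probability may still be polynomially small. We compensate by making many copies of each vector. Because edges are independent, $K$ copies on each side give $K^2$ chances to see a disjoint pair.

When $a>b$, the sparse vectors send too many edges to one another. There are two remedies: use fewer copies of them, or give them a shared block of ones. The first is cheaper for $r<2$ and the second for $r>2$, which explains the change in (1) at $b=a^2$.

Theorem 6 has three consequences.

- Taking $a<b$ shows that the exponent of Proposition 2 is optimal over its class of initiators, for every $s<1$.
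- The hard tables have distinct rows, so the partition size $B$ of Yun and Vishwanathan equals 1. Repeated configurations are not the source of the difficulty.
- Every neighbourhood of $\Theta_{1,0}$ contains symmetric initiators with $1>\theta_{00}>\theta_{01}>\theta_{11}>0$. After relabelling, this is the shape of both initiators in their experiments. For every $\varepsilon>0$, some initiators of this shape need time $n^{2-\varepsilon}$ to produce $O(n)$ edges.

### 4.1 Handling the Remaining Initiators

Transposing $\Theta$, or exchanging the attribute values 0 and 1, leaves the sampling exponent unchanged. These operations turn any initiator with a row or column of ones into some $\Theta_{a,b}$, possibly with $a=b$.

**Theorem 7 (Dichotomy).** *Assume OVC, and let $1\le\beta<2$. Then $\gamma(\Theta,\beta)=2$ if and only if, up to these operations, $\Theta=\Theta_{a,b}$ with $a\ne b$ and $\{a,b\}\cap\{0,1\}\ne\emptyset$.*

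*Proof.* Theorem 6 settles $\Theta_{a,b}$ for $a\neq b$. For $a=b$, Proposition 2 with $s=1$ gives $\gamma\le\beta$. Appendix B gives a subquadratic sampler for every initiator with no row or column of ones. ∎

## 5 Random Attributes

Proposition 3 gives near-linear time whenever $d\le\log n$, whatever the $\mu^{(k)}$. We now show that there is an obstacle immediately above this value, even when the table is drawn from the model.

The *light bulb problem* (L. Valiant, 1988) presents $n$ streams of fair signs. All signs are independent, except that two unknown streams have correlation $\rho\in(0,1)$ at each time step. An algorithm may read as many signs as it likes, at unit cost, and must find the pair with probability $2/3$.

Dubiner (2010) achieves exponent $2/(1+\rho)$. Matrix multiplication achieves $2\omega/3\ge4/3$, where $\omega$ is its exponent (Karppa et al., 2016, building on G. Valiant, 2015). For $\rho$ near 1 we know of no exponent better than Dubiner's.

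Call a sequence of MAGMs *simple* if it has $\Theta(n)$ expected edges and every attribute is of one of two kinds:

1. the identity initiator, with $\mu=1/2$;
2. the initiator $\Theta_{1,0}$, with $\mu=p$ for a fixed constant $p$.

The table then determines the graph. We say that the sequence is *sampled in time $T$* if an algorithm, given a table drawn from the model, outputs that graph within time $T$ with probability at least $2/3$.

**Theorem 8 (Threshold).** *Fix $\rho\in(0,1)$.*

*(a) For every $c>1$ there are $\delta>0$ and a simple sequence with $d\le c\log n$ such that sampling it in time $O(n^{1+\delta})$ solves the light bulb problem in time $O(n^{2/(1+\rho)-\delta})$.*

*(b) For every $\delta>0$ there is a simple sequence with $d=O(\log n)$ such that sampling it in time $O(n^\gamma)$, $\gamma\ge1$, solves the light bulb problem in time $O(n^{\gamma+\delta})$.*

*Proof.* See Appendix C. ∎

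Orthogonal pairs among random vectors have been studied for $d=c\log n$ with $c$ large (Alman et al., 2024), and a planted version is conjectured to be quadratic when $d/\log n\to\infty$ (Kühnemann et al., 2025). Part (a) applies to every $c>1$.

## 6 Conclusion

Under OVC, the near-linear running time of quilting does not extend to all MAGMs. For nonsingular initiators with a row or column of ones, formula (1) is the best exponent that any algorithm can achieve. For random attributes, near-linear time beyond $d=\log n$ by a constant factor would beat Dubiner's exponent.

Several cases remain open. For initiators with no row or column of ones, including the two used in the experiments of Yun and Vishwanathan, we show that the exponent is below 2 but do not determine it. Theorem 8 uses some unbalanced attributes. Finally, our lower bounds do not cover generators that choose the attributes jointly with the edges.

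## A Technical Proofs

### Proof of Proposition 3

We combine the recursion of Yates (1937) with Poisson ball dropping (Yun and Vishwanathan, 2012b). Write $z^{k\to y}$ for $z$ with bit $k$ set to $y$. Let $W_d(z)$ be the number of nodes with vector $z$, and compute
$$W_{k-1}(z)=\sum_{y\in\{0,1\}}\theta^{(k)}_{z_k\,y}\,W_k(z^{k\to y}),\qquad k=d,\dots,1.$$
A ball from node $i$ starts at $z=f(i)$. At step $k=1,\dots,d$ it resets bit $k$, with probabilities proportional to the two summands. It then picks a uniform node with the resulting vector. The probabilities telescope, so it lands on $j$ with probability $Q_{ij}/W_0(f(i))$.

Let $\Lambda=3\ln n$, and drop a Poisson number of balls from $i$ with mean $\Lambda W_0(f(i))$. Pairs are hit independently, with probabilities $H_{ij}=1-e^{-\Lambda Q_{ij}}\ge(1-n^{-3})Q_{ij}$. Keep a hit pair with probability $\min\{1,Q_{ij}/H_{ij}\}$. The total variation error is at most $1/n$. ∎

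### Proof of Theorem 4

Fix the pivots. The patches partition all pairs. Let $(i,j)\in X_k\times Y_l$. More than half of the pivots overlap $f(i)$ in at least $k$ positions, and more than half overlap $f(j)$ in at least $l$ positions. Some pivot does both, so (2) gives $|f(i)\cap f(j)|\ge e$. Thus $Q_{ij}\le q$, and every pair is output independently with probability $Q_{ij}$. ∎

### Proof of Theorem 6

We use the following result.

**Lemma 9 (Rubinstein, 2018, Theorem 3.1).** *Let Alice and Bob hold subsets of $\{1,\dots,\ell\}$, and let $2\le T\le\ell$. There is a protocol, computable in time polynomial in $\ell$, of the following form. Merlin sends Alice $O(\ell\log T/T)$ bits. Alice and Bob toss shared coins. Bob sends Alice $O(T\log T)$ bits, and Alice accepts or rejects. If the sets are disjoint, some message from Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$, whatever Merlin sends.*

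**Parameters.** We may assume $\gamma\ge1$. Let $\varphi=\max\{a,b\}$, choose
$$\min\{a,b\}<\psi'<\psi<\varphi,$$
and put $\alpha=\log(1/\varphi)$ and $\kappa=\log(1/\psi)$. For a small $\delta>0$ let $D=2-\beta+\delta$. Define $R$, $g$, $u$ and $t=u+\alpha(R+g)$ as follows.

| Case | $R$ | $g$ | $u$ | $t$ |
|---|---|---|---|---|
| I: $a<b$ | $D/\kappa$ | $0$ | $0$ | $D\alpha/\kappa$ |
| II: $a>b$, $r\le2$ | $D/(2\kappa-\alpha)$ | $0$ | $(\kappa-\alpha)R$ | $D\kappa/(2\kappa-\alpha)$ |
| III: $a>b$, $r>2$ | $D/(\alpha+\kappa)$ | $R$ | $0$ | $2D\alpha/(\alpha+\kappa)$ |

Substitution gives
$$u+\alpha g+\kappa R=D\ \ \text{in all cases},\qquad 2u+\alpha R+\kappa g=D\ \ \text{in Cases II and III}.\tag{5}$$
Also $2u\le t$, because $\kappa\le2\alpha$ in Case II.

As $\psi\downarrow\min\{a,b\}$ and $\delta\downarrow0$, we have $t\to(2-\beta)\sigma(r)$, including when $r\in\{0,\infty\}$. We can therefore fix $\psi$, $\psi'$, $\delta$ and $\varepsilon>0$ so that
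$$\delta+\frac{2\gamma}{2-t-\delta}<2-\varepsilon.\tag{6}$$
Let $c$ be the constant that OVC provides for this $\varepsilon$. Take an instance with lists of size $N$, and call them Alice's list and Bob's list.

In Lemma 9, choose a constant $T$ so large that Merlin has at most $N^\delta$ messages. Repeat the rest of the protocol a constant number of times, so that intersecting sets are accepted with probability at most $\psi-\psi'$. Bob's message then lies in a set $\Sigma$ of constant size.

**The table.** Fix a message from Merlin, and let $n=\lceil N^{2/(2-t-\delta)}\rceil$. Since $2u\le t$, we have $N\le n^{1-u}$. Create $\lfloor n^{1-u}/N\rfloor$ *Bob nodes* for each set in Bob's list, and $\lceil n/N\rceil$ *Alice nodes* for each set in Alice's list. There are between $n$ and $3n$ nodes in all.

Call the bit $y$ *favourable* if the entry $(1,y)$ of $\Theta_{a,b}$ is $\varphi$. Let $L\ge1/(\psi-\psi')$ and $G$ be large integer constants. The attributes form three blocks.

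1. There are $\lceil R\log n\rceil$ groups of attributes, each indexed by $\Sigma\times\{1,\dots,L\}$. Each group has its own independent toss of the shared coins. A Bob node has a single 1 in each group, at the position given by Bob's message and a fresh uniform element of $\{1,\dots,L\}$. An Alice node has the favourable bit at every position whose message Alice accepts, and the other bit elsewhere.
2. There are $\lceil g\log n\rceil$ attributes that equal 1 on Bob nodes and 0 on Alice nodes.
3. There are $\lceil G\log n\rceil$ attributes that equal 0 on Bob nodes and are independent fair bits on Alice nodes.

Thus $d\le C\log n$ for a constant $C$. Two Bob nodes coincide with probability at most $L^{-R\log n}$, and any other two nodes with probability at most $n^{-G}$. For large $L$ and $G$, all rows are distinct with probability $1-o(1)$.

Obtain $\Theta^+$ from $\Theta_{a,b}$ by raising the smaller of $a,b$ to $\psi'$. Choose a constant $\eta>0$ with $(1+\eta)^d\le n^{\delta/2}$ and $(1-\eta)^d\ge n^{-\delta/2}$. Let
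$$U=\{\Theta:\ (1-\eta)\Theta_{a,b}\le\Theta\le(1+\eta)\Theta^+\text{ entrywise}\}.$$
This is a neighbourhood of $\Theta_{a,b}$ in $[0,1]^{2\times2}$, because $\Theta^+$ is strictly positive.

**No disjoint pair.** We bound $\mathbb E\,m$ under $\Theta^+$, taking the four types of edge in turn.

- *Bob to Alice.* Each group contributes the factor $\varphi$ with probability at most $\psi-\psi'$, and $\psi'$ otherwise. Its mean is at most $\psi$, and the groups are independent. Block 2 is nonempty only if $a=\varphi$, and contributes at most $n^{-\alpha g}$. There are at most $2n^{2-u}$ pairs, so by (5) the total is at most $2n^{2-D}$.
- *Bob to Bob.* In Case I, a group contributes $\varphi$ with probability at most $1/L$, and $\psi'$ otherwise. The total is at most $n^{2-\kappa R}=n^{2-D}$. In Cases II and III, each group contributes at most $\varphi$, and each attribute of block 2 contributes $\psi'$. The total is at most $n^{2-2u-\alpha R-\kappa g}=n^{2-D}$.
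- *Alice to Alice.* The attributes of block 3 contribute independent factors of mean $(2+\varphi+\psi')/4<1$. For large $G$ the total is $O(1)$.
- *Alice to Bob.* If $a<1$, the factors from block 3 again have mean below 1, and the total is $O(1)$. If $a=1$, then $\Theta^+$ is symmetric and the first bound applies.

Hence $\mathbb E\,m=O(n^{\beta-\delta})$ under $\Theta^+$, and $\mathbb E\,m=O(n^{\beta-\delta/2})$ under any $\Theta\in U$. By Markov's inequality, $m\le n^\beta$ with probability $1-o(1)$.

**A disjoint pair.** Take the message from Merlin that makes Alice always accept this pair. Under any $\Theta\in U$, each edge from one of its Bob nodes to one of its Alice nodes has probability $\Omega(n^{-\alpha(R+g)-\delta/2})$. The number of these potential edges is at least
$$\frac{n^{2-u}}{2N^2}\ \ge\ \tfrac12\,n^{t-u+\delta}=\tfrac12\,n^{\alpha(R+g)+\delta}.$$
They are independent, so at least one is present with probability $1-o(1)$.

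**The reduction.** Suppose that some $\Theta\in U$ has a sampler of the kind excluded by the theorem. A *trial* builds a fresh table and runs the sampler for $n^\gamma\log n$ steps. The trial *fires* if the sampler has not stopped, or if it outputs an edge from a Bob node to an Alice node whose underlying sets are disjoint.

If there is no disjoint pair, a trial fires with probability $o(1)$ for every message. If there is one, a trial fires with probability at least $9/10-o(1)$ for some message. Run $O(\log N)$ trials for each message, and answer yes if most of them fire for some message.

This decides the instance with bounded error in time $N^\delta n^\gamma(\log N)^{O(1)}$. By (6) that is $O(N^{2-\varepsilon})$, contradicting OVC. The formula for $\gamma(\Theta_{a,b},\beta)$ now follows from Proposition 2 and Theorem 5. ∎

## B Initiators with No Row or Column of Ones

We show unconditionally that $\gamma(\Theta,\beta)<2$ for these initiators. Let $\bar\theta\in(0,1)$ bound all entries other than 1.

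If no entry equals 1, use Proposition 3 when $d\le\log n$. Otherwise use a single patch with $q=\bar\theta^{\,d}\le n^{-\log(1/\bar\theta)}$.

Now suppose that some entry equals 1. Treat sources and targets as separate lists. By complementing the bits of either list, we may assume that $\theta_{00}=1$, and hence that $\theta_{01},\theta_{10}<1$.

Let $h=\lceil\varepsilon\log n\rceil$ for a small $\varepsilon>0$, and call a pair *heavy* if $Q_{ij}>\bar\theta^{\,h}$. The other pairs are sampled by geometric skipping at rate $\bar\theta^{\,h}$, in time $O^*(n^2\bar\theta^{\,h})$. It remains to list all heavy pairs with high probability, and then toss a coin for each.

**Pairs near a centre.** Let $z$ be a vector with $\theta_{z_kz_k}=1$ for all $k$, and let $X$ be a set of sources. Let $\lambda$ be a quarter of the smallest positive entry of $\Theta$. Independently for each $k$, select the cell $(z_k,z_k)$ of $\Theta$ and at most one more cell, choosing each other positive cell with probability $\lambda$. A pair *collides* if its cell is selected at every coordinate.

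The selected cells form a single cell, a row, a column or a diagonal. Each coordinate therefore fixes the source bit, the target bit or both, or requires them to be equal. The collisions can thus be listed by filtering and sorting.

A pair collides with probability at most $Q_{ij}$. A pair with $Q_{ij}>0$ and both ends within Hamming distance $5h$ of $z$ collides with probability at least $\lambda^{10h}$. Repeating $O(\lambda^{-10h}\log n)$ times lists, with high probability, all such pairs with source in $X$. The expected time is
$$O^*\Big(n^{O(\varepsilon)}\Big(n+\sum_{i\in X}\sum_jQ_{ij}\Big)\Big).$$
If $\theta_{11}<1$, both ends of a heavy pair have weight below $h$, so the single centre $z=0$ suffices.

**The case $\theta_{11}=1$.** Every vector is now a valid centre, and heavy pairs have distance below $h$. Take $\lceil4\sqrt n\ln n\rceil$ random sources as centres. Assign each source to one centre within distance $4h$, if there is one. The procedure above lists the heavy pairs of all assigned sources in total time $O^*(n^{O(\varepsilon)}(n^{3/2}+\bar m))$.

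Except with probability $n^{-3}$, every unassigned source has at most $\sqrt n$ sources within distance $4h$. Every target then has at most $\sqrt n$ unassigned sources within distance $2h$.

For the unassigned sources we use bit sampling (Indyk and Motwani, 1998). Keep each coordinate with probability $1-n^{-1/(4h)}$, and list the pairs that agree on all kept coordinates. A pair at distance above $2h$ is listed with probability at most $n^{-1/2}$, so a round lists at most $2n^{3/2}$ pairs in expectation. A heavy pair is listed with probability at least $n^{-1/4}$, so $O(n^{1/4}\log n)$ rounds suffice.

The total expected time is
$$O^*\big(n^2\bar\theta^{\,h}+n^{O(\varepsilon)}(n^{3/2}+n^\beta)+n^{7/4}\big),$$
whose exponent is below 2 for small $\varepsilon$. ∎

## C Reduction from the Light Bulb Problem

We prove Theorem 8. Put $\nu=(1-\rho)/(1+\rho)$, so that Dubiner's exponent is $1+\nu$. The positive constants $\zeta<1$, $\zeta'$ and $\eta\le1$ are chosen at the end.

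**Making attributes from signs.** Normalized sums of many signs from the two special streams converge to standard Gaussians with correlation $\rho$. For standard Gaussians $Z,Z'$ with fixed correlation $\rho'\in(-1,1)$,
$$\mathbb P(Z>\tau,\,Z'>\tau)=\mathbb P(Z>\tau)^{2/(1+\rho')+o(1)}\qquad(\tau\to\infty).\tag{7}$$
This gives two maps, each of which reads a constant number of signs.

*First kind.* Form $M=2^k$ independent sums, and output the index of the largest, breaking ties at random. This is a form of cross-polytope hashing (see Andoni et al., 2015). The output is uniform on $\{0,1\}^k$.

Choose $\tau$ with $\mathbb P(Z>\tau)=1/M$. Both special streams output a given index if that sum exceeds $\tau$ in both streams and no other sum does in either. In the Gaussian limit, this has probability at least $M^{-1-\nu-o(1)}(1-2/M)^{M-1}$. For large $k$ and long enough sums, it is at least $M^{-1-\nu-\zeta'}$.

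*Second kind.* Output 1 if a sum exceeds $\tau$, or, in the mirrored version, if it is below $-\tau$. Both versions give a Bernoulli variable with the same rational mean $p$. Suppose that the special streams use opposite versions. By (7) with $\rho'=-\rho$, we can make $p$ as small as we like while both output 1 with probability $v\le\zeta p^2$.

**One round.** Use
$$d_1=k\left\lceil\frac{(1-\eta)\log n}{k}\right\rceil,\qquad d_2=\left\lceil\frac{\eta\ln n}{-\ln(1-p^2)}\right\rceil\le\frac{\eta\ln n}{p^2}+1$$
attributes of the two kinds. The edge probability is $\pi=2^{-d_1}(1-p^2)^{d_2}=\Theta(1/n)$, so the model is simple.

In a round, each stream picks one version of the second map at random, and turns fresh signs into a row of the table. We shuffle the rows and run the sampler for $O(n^\gamma)$ steps. We then test each output pair on $O(\log n)$ fresh signs, with polynomially small error.

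The rows of the ordinary streams are independent draws from the model. With probability $1/2$ the special streams pick opposite versions. Let $\mathcal R$ be the joint law of their rows in that case.

**Comparison with a random edge.** Let $\mathcal P$ be the law of two independent rows of the model, conditioned on being adjacent. Both $\mathcal P$ and $\mathcal R$ are product laws.

On a block of $k$ attributes of the first kind, $\mathcal P$ is uniform on equal pairs, and there $\mathcal R/\mathcal P\ge2^{-k(\nu+\zeta')}$. On an attribute of the second kind the probabilities are as follows.

| | $(1,0)$ and $(0,1)$, each | $(0,0)$ | $(1,1)$ |
|---|---|---|---|
| $\mathcal P$ | $p/(1+p)$ | $(1-p)/(1+p)$ | $0$ |
| $\mathcal R$ | $p-v$ | $1-2p+v$ | $v$ |

For small $p$, the $\mathcal P$-mean of $\ln(\mathcal R/\mathcal P)$ on such an attribute is therefore at least
$$\frac{2p}{1+p}\ln\big((1-\zeta p)(1+p)\big)+\frac{1-p}{1+p}\ln\Big(1-\frac{2p^2}{1-p}\Big)=-2\zeta p^2+O(p^3)\ \ge\ -3\zeta p^2 .$$
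By the law of large numbers, $\mathcal R\ge\Lambda\mathcal P$ on a set of $\mathcal P$-measure $1-o(1)$, where
$$\Lambda=2^{-d_1(\nu+\zeta')}e^{-4\zeta p^2d_2}=\Omega\big(n^{-(1-\eta)(\nu+\zeta')-4\zeta\eta}\big).$$

**A planted edge does not disturb the sampler.** Let $S$ count the adjacent unordered pairs of distinct nodes, so that $\mathbb ES=\Theta(n)$ under the model. Replace a uniformly random pair of rows by a draw from $\mathcal P$. The resulting table has density $S/\mathbb ES$ with respect to the model.

For $p\le1/4$, a node is adjacent to two given other nodes with probability
$$4^{-d_1}(1-2p^2+p^3)^{d_2}\le\pi^2(1+2p^3)^{d_2}=O(n^{2p-2}).$$
Hence $\operatorname{Var}S=O(n^{1+2p})=o(n^2)$, and the planted table is within total variation distance $o(1)$ of the model. On it the sampler succeeds with probability at least $2/3-o(1)$, and its output then contains the planted pair.

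**Running time.** A round thus finds the special pair with probability at least $\frac\Lambda2(\frac23-o(1))$. Rounds are independent, so $O(1/\Lambda)$ of them suffice. Up to logarithmic factors, the total time is
$$n^{\gamma+(1-\eta)(\nu+\zeta')+4\zeta\eta}.\tag{8}$$

For (b), assume $\delta<1$ and take $\eta=1$ and $\zeta=\delta/5$.

For (a), take $\zeta=\nu/8$ and fix $p$ accordingly. Next take $\eta$ so small that $d_1+d_2\le c\log n$ for large $n$, and then take $\zeta'=\eta\nu/4$. The exponent in (8) is at most $\gamma+\nu-\eta\nu/4$. With $\delta=\eta\nu/10$ and $\gamma=1+\delta$, this is less than $1+\nu-\delta$. ∎
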